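# Frugal computation of the exact bin-marginal likelihood for diagonal Gaussian mixtures with a fixed number of clusters

Claude

*Autonomous unpublished manuscript*

## Abstract

A huge sample of size $n$ can be stored as $D$ univariate histograms. Under a Gaussian mixture, the likelihood of these counts is a sum over all $D$-way tables with the given margins, and it has been set aside as intractable. We prove that, for diagonal mixtures with $K$ clusters, it equals a positive combination of at most $C_K(D^2+\nu)^{4(K-1)}$ computable terms, up to a relative error $2^{-\nu}$. This number does not depend on $n$, the grid, the counts or the parameters. For fixed $K$, we obtain the log-likelihood and the exact E-step to $\nu$ bits in deterministic time polynomial in $\nu$ and in the binary length of the input, hence in $\log n$.

Both restrictions are needed unless P = NP. With three variables, approximating the log-likelihood within 1 is NP-hard when $K$ is part of the input, and also for one Gaussian with a general covariance. The algorithm covers all latent class models with positive probabilities. For that class, its exponent in $\nu$ is optimal up to a factor $O(\log K)$ under the exponential time hypothesis. Our constants $C_K$ are too large for practical use.

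## 1 Introduction

### Motivation: an exact likelihood for huge and imbalanced data

Antonazzo, Biernacki and Keribin [1] cluster a very large sample by keeping one histogram per variable. Every observation is counted, so a tiny cluster that a subsample would miss still leaves a trace.

The difficulty is the likelihood, which sums over all crossed tables compatible with the histograms. They give up this likelihood and its EM algorithm, and fit diagonal mixtures by a composite likelihood. Something is lost in the exchange. They show that on a fine enough grid the law of the histograms identifies a diagonal mixture, whereas two different mixtures can share the same composite likelihood.

We ask whether the exact likelihood can be as frugal as the storage. A count takes $O(\log n)$ bits, so the running time should be polynomial in $\log n$. The guarantee should also hold for tiny proportions, for any separation, and at parameter values that fit the counts badly, since an optimizer visits such values.

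### Approaches

- **Large-sample approximations.** For two variables, unlinked margins form a *broken sample* [2, 12, 15]. The limit theorems in this literature do not deliver a prescribed precision on given counts.
- **Exact algorithms.** For $D=2$ the likelihood is proportional to an $n\times n$ permanent of rank at most $K$. Barvinok's algorithm [3] computes it in time $n^{O(K)}$, which is exponential in $\log n$.
- **Approximate counting.** Randomized schemes for the permanent [14, 5] cover $D=2$ in time polynomial in $n$. Schemes polynomial in $\log n$ exist for the unweighted count of two-way tables [7, 18]. Their time bounds are polynomial in the inverse error, hence exponential in the number of correct bits.
- **Fourier methods.** A single sum of independent categorical vectors has an essentially sparse Fourier transform [9] and admits size-free approximations [8]. This is the closest technical work, and we use its idea to evaluate individual terms. Our problem is to sum a product of $D$ such laws, each degenerate in its own directions.

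To our knowledge, no earlier algorithm evaluates the bin-marginal likelihood in time polynomial in $D$, the number of bins and $\log n$, even to constant precision.

### The approach in a nutshell

1. Given the cluster sizes, the histograms are independent. This leaves a sum over about $n^{K-1}$ size vectors.
2. A separated variable almost fixes the total size of some groups of clusters, so locating the largest terms involves integer constraints. We show that all significant terms lie in one explicit box.
3. Along each axis of the box, either there are few integer points or the summand is close to a polynomial of low degree. A quadrature rule whose size does not depend on $n$ then gives the sum.

Section 2 sets up the model, Section 3 states the algorithmic results, and Section 4 their limits. The proofs follow the discussion.

## 2 Model

### Diagonal mixtures and marginal counts

The observations are i.i.d. in $\mathbb R^D$, from a mixture of $K$ Gaussians with diagonal covariances and proportions $\pi_k>0$. Axis $d$ is cut into $B_d$ intervals. We keep only $m=(m_{db})$, where $m_{db}$ counts the observations whose $d$-th variable falls in bin $b$.

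Let $a_{dbk}>0$ be the probability of that bin in cluster $k$. Let $\mathcal F_m$ be the set of $D$-way tables with margins $m$. The bin-marginal likelihood is

$$
p_m=\sum_{(n_{\mathbf b})\in\mathcal F_m}\frac{n!}{\prod_{\mathbf b}n_{\mathbf b}!}\prod_{\mathbf b}\Big(\sum_{k=1}^K\pi_k\prod_{d=1}^D a_{db_dk}\Big)^{n_{\mathbf b}} .
$$

With arbitrary positive probabilities $a_{dbk}$, this is the likelihood of the margins in a *latent class model*.

### From crossed tables to cluster sizes

Let $\mathcal Z$ be the set of $N\in\mathbb N^K$ with sum $n$. In multi-index notation, put

$$
c_d(N)=[y^N]\prod_b\Big(\sum_k a_{dbk}y_k\Big)^{m_{db}},\qquad
w(N)=\boldsymbol\pi^N(N!)^{D-1}\prod_{d=1}^D c_d(N).
$$

**Proposition 1 (Conditioning on the sizes).**

$$
p_m=\frac{n!}{\prod_{d,b}m_{db}!}\,W,\qquad W=\sum_{N\in\mathcal Z}w(N).
$$

*Proof.* The sizes equal $N$ with probability $n!\,\boldsymbol\pi^N/N!$. Given the labels, the $D$ histograms are independent. Summing over the bin-by-cluster tables of variable $d$ shows that its histogram has conditional probability $N!\,c_d(N)/\prod_b m_{db}!$. ∎

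This elementary expansion is the one behind [3]. It still has order $n^{K-1}$ terms.

## 3 Estimation

### A short formula for the likelihood

**Theorem 1 (Size-free quadrature).** *For every $K$ there is a computable constant $C_K$ with the following property. For all $D$, $n$, counts $m$, positive numbers $\pi_k$, $a_{dbk}$, and $\nu\ge1$, there are at most*

$$C_K(D^2+\nu)^{4(K-1)}$$

*vectors $N^j\in\mathcal Z$ and positive rational weights $\alpha_j$ such that*

$$\Big|\sum_j\alpha_jw(N^j)-W\Big|\le 2^{-\nu}W .$$

The nodes and weights depend on the instance. The bound on their number does not.

For computation, the input consists of the counts in binary, together with either rational $\pi_k,a_{dbk}$, or rational Gaussian parameters and cut points. Let $s$ be its length in bits.

**Theorem 2 (Exact likelihood in polynomial time).** *For diagonal Gaussian mixtures, and for latent class models with positive probabilities, a deterministic algorithm computes $\log p_m$ within $2^{-\nu}$ in time*

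$$C_K\,(D^2+\nu)^{6(K-1)}\,(s+\nu)^{\kappa},$$

*where $C_K$ is computable and $\kappa$ is an absolute constant.*

The sample size and the number of bins enter only through the last factor, whose exponent does not depend on $K$. The proof does not use the normalization of the $\pi_k$ or the $a_{dbk}$. Taking all counts equal to 1, it also evaluates the $D$-dimensional permanent of any tensor given as a sum of $K$ positive rank-one tensors.

### EM algorithm for the exact likelihood

Let $z_{dbk}$ be the hidden number of members of cluster $k$ in bin $b$ of variable $d$. Write $\mathbb E'$ for expectation at the current parameter, and $\phi_{kd}$ for the candidate density of variable $d$ in cluster $k$. The EM objective is

$$
\sum_k\mathbb E'[N_k\mid m]\log\pi_k+\sum_{d,b,k}\mathbb E'[z_{dbk}\mid m]\;\mathbb E'[\log\phi_{kd}(X_d)\mid\text{bin }b,\text{ cluster }k].
$$

The last factor involves only moments of a truncated univariate Gaussian, and $N_k=\sum_bz_{dbk}$. The E-step therefore reduces to computing $\mathbb E'[z_{dbk}\mid m]$.

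**Corollary (Exact E-step).** *In the setting of Theorem 2 with $K$ fixed, the means and covariances of the $z_{dbk}$ given $m$ can be computed within $2^{-\nu}$ in time polynomial in $s+\nu$.*

## 4 Limits

**Theorem 3 (Hardness).**

1. *When $K$ is part of the input, computing $\log p_m$ within 1 is NP-hard, even for $D=3$, equal proportions and a common spherical covariance.*
2. *When general covariances are allowed, computing $\log p_m$ within 1 is NP-hard, even for $D=3$ and $K=1$.*
3. *Under the exponential time hypothesis, no algorithm computes $\log p_m$ within $2^{-\nu}$ for all positive latent class models in time $f(K)(s+\nu)^{o(K/\log K)}$, with $f$ computable, even for $D=2$.*

In part 2, $p_m$ still denotes the probability of the marginal counts. Part 3 concerns the full latent class family, not its Gaussian subfamily.

## 5 Discussion

### Sum-up

For diagonal mixtures with a fixed number of clusters, the sum over crossed tables is computable to any precision in polynomial time. This holds for every dimension, imbalance and separation. Dropping either restriction makes the problem NP-hard with three variables.

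### Open points

Our constants are very large, and we report no experiments. We evaluate the likelihood and the E-step, but do not claim to find a global maximum. The hard instances in part 2 of Theorem 3 are nearly singular, so they say nothing about well-conditioned covariances. We do not know whether the exponent of $D$ must grow with $K$.

## Appendix A. One histogram

Assume $K\ge2$, since otherwise $W$ has one term, and delete empty bins. In Appendices A to D, the constants $c,C>0$ and those in $O(\cdot)$ are computable and depend only on $K$. The letter $S$ denotes a nonempty proper set of clusters, and $v(S)=\sum_{k\in S}v_k$. The unit vectors are $\delta_k$, and $\mathcal X=\{x\ge0:\sum_kx_k=n\}$.

In this appendix we fix a variable and drop the index $d$.

### Allocations and tilting

An *allocation* $q=(q_b)$ assigns to each bin a probability vector on the clusters. Let $Y$ count the outcomes of $n$ independent draws, of which $m_b$ have law $q_b$. Put

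$$
x(q)=\sum_bm_bq_b=\mathbb EY,\qquad \sigma_{kl}=\sum_bm_bq_{bk}q_{bl},\qquad 
\sigma(S)=\sum_{k\in S,\,l\notin S}\sigma_{kl}=\operatorname{Var}Y(S).
$$

The covariance $\Sigma$ of $Y$ is the Laplacian of the complete graph on the clusters with weights $\sigma_{kl}$. Define

$$
J(q)=\sum_{b,k}m_bq_{bk}\log\frac{a_{bk}}{q_{bk}},\qquad
\Lambda(\theta)=\sum_bm_b\log\sum_ka_{bk}e^{\theta_k},\qquad q^\theta_{bk}\propto a_{bk}e^{\theta_k}.
$$

Direct calculation gives

$$
J(q)=\Lambda(\theta)-\theta\cdot x(q)-\sum_bm_b\,\mathrm{KL}(q_b\|q_b^\theta),\tag{1}
$$

$$
\mathbb P_{q^\theta}(Y=y)=c(y)\,e^{\theta\cdot y-\Lambda(\theta)}.\tag{2}
$$

For $x\in\mathcal X$, let $\Phi(x)=\max\{J(q):x(q)=x\}$, with maximizer $q(x)$. Both are continuous on $\mathcal X$, because $J$ is continuous and strictly concave and the feasible polytope varies continuously.

For $x>0$, let $\theta(x)$ minimize $\Lambda(\theta)-\theta\cdot x$. By (1), the minimum is $\Phi(x)$ and $q(x)=q^{\theta(x)}$. On the boundary the same holds after deleting the empty clusters, which we do without further mention. For $N\in\mathcal Z$, (2) gives

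$$
c(N)=e^{\Phi(N)}\rho(N),\qquad \rho(N)=\mathbb P_{q(N)}(Y=N).\tag{3}
$$

### Tree coordinates

Take a spanning tree on the clusters. For an edge $e=kl$, let $S_e$ be the side containing $k$ once $e$ is removed. Every $v$ with zero sum equals $\sum_{e=kl}v(S_e)(\delta_k-\delta_l)$. Hence the integers $Y(S_e)$ determine $Y$.

Let $\varphi(\eta)$ be their joint characteristic function. The vector $\xi=\sum_e\eta_e\mathbf 1_{S_e}$ satisfies $\xi_k-\xi_l=\eta_e$ on the edge $e=kl$, and

$$\Big|\sum_kq_{bk}e^{i\xi_k}\Big|^2=1-4\sum_{k<l}q_{bk}q_{bl}\sin^2\frac{\xi_k-\xi_l}2 .$$

Therefore

$$
|\varphi(\eta)|\le\exp\Big(-\frac2{\pi^2}\sum_e\sigma_e\eta_e^2\Big),\qquad \eta\in[-\pi,\pi]^{K-1}.\tag{4}
$$

Unless stated otherwise, the tree has maximum weight. Each edge $e$ is then a heaviest edge across its cut, so $\sigma_e\le\sigma(S_e)\le K^2\sigma_e$. This tree also maximizes

$$V=\prod_e(1+\sigma_e)^{1/2}.$$

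**Lemma 1 (Probability of an integer mean).** *If $\mathbb EY=N\in\mathcal Z$, then $c/V\le\mathbb P(Y=N)\le C/V$.*

*Proof.* The upper bound follows from (4) by Fourier inversion.

For the lower bound, take thresholds $1=\tau_0<\tau_1<\cdots$, each large enough in terms of $K$ and its predecessor. One of the first $K^2$ intervals, say $[\tau,\tau')$, contains no $\sigma_{kl}$. Call *blocks* the components of the graph $\{\sigma_{kl}\ge\tau'\}$.

*Step 1: the block totals.* Give draw $i$ a most probable block as its home, and let $\varepsilon_i$ be its probability of leaving home. This is at most the probability that two independent copies of the draw fall in different blocks. Hence $\sum_i\varepsilon_i\le K^2\tau$.

Group the draws into bundles, the mass of a bundle being the sum of its $\varepsilon_i$. Start from single draws, and merge two bundles whenever they have the same home and both masses are at most $1/4$. This ends with $\beta\le4K^2\tau+K$ bundles. Each is a single draw or has mass at most $1/2$.

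For a bundle $j$ and a block $A$ other than its home, let $\tilde q_j(A)$ be the expected number of its draws in $A$. Give the home the remaining probability. The bundle has no departure with probability at least $\tilde q_j(\text{home})$. It has exactly one departure, to $A$, with probability at least $\tilde q_j(A)/2$.

The matrix $\tilde q$ has row sums 1. Its column sums are integers, because $N$ is integral. So it is a convex combination of 0–1 matrices with the same sums. Each of these picks a block $A_j$ for every bundle, and the average of $\sum_j\log\tilde q_j(A_j)$ is $\sum_{j,A}\tilde q_j(A)\log\tilde q_j(A)\ge-\beta\log K$.

Some choice attains at least this average. Thus, with probability at least $(2K)^{-\beta}$, every block $A$ receives exactly $N(A)$ draws and at most $\beta$ draws leave home.

*Step 2: inside the blocks.* Condition on the blocks of all draws, in a configuration of this kind. The draws remain independent, and their laws change by $O(\tau)$ in total $\ell^1$ norm. So the means and weights change by $O(\tau)$.

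In a block with at least two clusters, take a maximum tree for the new weights $\sigma'$. For large $\tau'$, its edges satisfy $\tau'/2\le\sigma'_e\le2\sigma_e$. The vector $(Y(S_e)/\sqrt{\sigma'_e})_e$ has covariance between $I$ and $K^3I$. Its summands are $O(\tau'^{-1/2})$, and its target value is within $O(\tau\tau'^{-1/2})$ of its mean.

As $\tau'$ grows, Taylor expansion shows that its centered characteristic function approaches the Gaussian one with the same covariance, uniformly on compact sets and over all instances. By (4) it is dominated by $e^{-2|t|^2/\pi^2}$ on the domain of inversion. For $\tau'$ large enough, inversion therefore gives the target a probability at least $c\prod_e{\sigma'_e}^{-1/2}$.

The blocks are conditionally independent, and their trees form a forest. The product of these probabilities is thus at least $c/V$. Since $\beta$ is bounded in terms of $K$, the lemma follows. ∎

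### Comparing allocations

**Lemma 2.** *For allocations $q,q'$, put $H^2=\sum_bm_b\|\sqrt{q_b}-\sqrt{q'_b}\|^2$. Then*

$$
|\sqrt{x_k}-\sqrt{x'_k}|\le H,\qquad|\sqrt{\sigma_{kl}}-\sqrt{\sigma'_{kl}}|\le2H,\qquad|x(S)-x'(S)|\le3H\sqrt{\sigma(S)}+H^2 .
$$

*Proof.* The first two bounds follow from Minkowski's inequality. For the third, let $h_b=\|\sqrt{q_b}-\sqrt{q_b'}\|$ and $u_b=\min(q_b(S),1-q_b(S))$. Then $|q_b(S)-q_b'(S)|\le h_b(2\sqrt{u_b}+h_b)$ and $\sum_bm_bu_b\le2\sigma(S)$. Apply Cauchy–Schwarz. ∎

**Lemma 3 (Sensitivity and exchange).**

*(a) For $x,x'\in\mathcal X$, we have $\sum_bm_b\|q_b(x)-q_b(x')\|_1\le K^2\|x-x'\|_1$.*

*(b) Suppose that $x$, $x+u$, $x+v$, $x+u+v$ lie in $\mathcal X$, and that $u(S)v(S)\ge0$ for all $S$. Then*

$$\Phi(x+u)+\Phi(x+v)\ge\Phi(x)+\Phi(x+u+v).$$

*Proof.* By continuity we may work in the interior. Along a path there,

$$\dot q_{bk}=q_{bk}\sum_lq_{bl}(\dot\theta_k-\dot\theta_l),\qquad \dot x_k=\sum_l\sigma_{kl}(\dot\theta_k-\dot\theta_l).$$

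Summing the second identity over an upper level set of $\dot\theta$ gives $\sigma_{kl}|\dot\theta_k-\dot\theta_l|\le\|\dot x\|_1$. The first identity then gives (a).

On vectors with zero sum, $\nabla\Phi=-\theta$, so the Hessian of $\Phi$ is $-\Sigma^+$. Kirchhoff's formula (see [4]) expresses $(\delta_k-\delta_l)^\top\Sigma^+(\delta_k-\delta_l)$ as the weight of the two-component spanning forests separating $k$ from $l$, divided by the weight of the spanning trees. A symmetric form on zero-sum vectors is determined by these values. Hence

$$
u^\top\Sigma^+v=\frac{\sum_F\mathrm{wt}(F)\,u(S_F)\,v(S_F)}{\sum_T\mathrm{wt}(T)}\ \ge 0,
$$

where $F$ runs over two-component spanning forests, $S_F$ is one component, and $\mathrm{wt}$ is the product of edge weights. Integrating over the parallelogram gives (b). ∎

The sign condition in (b) is the same for every variable. This is what allows the $D$ histograms to be treated together.

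## Appendix B. Locating the significant terms

Restore the index $d$, and write $\sigma_d(S;x)$ and $\sigma_{d,kl}(x)$ for the weights of $q_d(x)$. Put

$$
\Psi(x)=\sum_kx_k\log\pi_k+\sum_d\Phi_d(x)+(D-1)\sum_kx_k\log x_k .
$$

The function $\Phi_d(x)+\sum_kx_k\log x_k$ is the maximum of $\sum_{b,k}z_{bk}\log(a_{dbk}m_{db}x_k/z_{bk})$ over nonnegative real tables $z$ with margins $m_d$ and $x$. This expression is jointly concave in $(z,x)$. Hence $\Psi-\Phi_d$ is concave for every $d$, and so is $\Psi$.

Fix $x^\circ\in\mathcal X$ with $\Psi(x^\circ)\ge\max_{\mathcal X}\Psi-1$. Choose positive integers $\omega(S)$ within a constant factor of $\min_d(1+\sigma_d(S;x^\circ))^{1/2}$. Let $N^*$ maximize $\Psi$ on $\mathcal Z$, and set

$$g(N)=\Psi(N^*)-\Psi(N),\qquad w^*=w(N^*).$$

The algorithm will not need $N^*$. Note that $\Psi(N^*)$ can be arbitrarily far below $\Psi(x^\circ)$. The next proof overcomes this by adapting the proximity arguments of integer programming [6, 13].

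**Proposition 2 (Localization).** *Let $N\in\mathcal Z$ and $G\ge D^2+g(N)$.*

*(a) For every $S$, $|N(S)-x^\circ(S)|\le CG\,\omega(S)$.*

*(b) Each of $1+N_k$ and $1+\sigma_{d,kl}(N)$ is within a factor $CG$ of its value at $x^\circ$.*

*(c) $e^{-2g(N)-CD^2}\le w(N)/w^*\le e^{-g(N)/2+CD^2}$.*

*Proof.* Let $v=x^\circ-N$. Consider the cone of zero-sum vectors $u$ such that, for each $S$, $u(S)$ is zero or has the sign of $v(S)$. It is pointed, and its extreme rays are spanned by integer vectors from a finite list depending only on $K$.

Write $v$ as a nonnegative combination of at most $K-1$ such vectors, and round the coefficients down. This gives $v=u+u'$, with $u,u'$ in the cone, $u$ integral and $\|u'\|\le C$. Both $N+u$ and $x'=N+u'$ lie coordinatewise between $N$ and $x^\circ$. So $N+u\in\mathcal Z$ and $x'\in\mathcal X$.

For $f(t)=t\log t$, we have $f(t)-f(t-u'_k)=u'_k\log(1+t)+O(1)$ whenever both arguments are nonnegative. Use this at $t=x_k^\circ$ and $t=x'_k$, and apply Lemma 3(b) to each $\Phi_d$. We get

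$$
\Psi(N+u)+\Psi(x')\ge\Psi(N)+\Psi(x^\circ)-CD(1+\ell),\qquad \ell=\max_k\Big|\log\frac{1+x^\circ_k}{1+x'_k}\Big|.
$$

Put $\gamma=1+\max_{\mathcal X}\Psi-\Psi(x')$. Since $\Psi(N+u)\le\Psi(N^*)$,

$$\gamma\le g(N)+CD(1+\ell).\tag{5}$$

Let $H_d$ be the distance of Lemma 2 between $q_d(x^\circ)$ and $q_d(x')$. Because $f''(t)=1/t$,

$$\frac{f(t)+f(t')}2-f\Big(\frac{t+t'}2\Big)\ge\frac{(\sqrt t-\sqrt{t'})^2}8 .$$

Averaging the two allocations shows that $\Phi_d$ at the midpoint of $x^\circ$ and $x'$ exceeds its average at these points by at least $H_d^2/8$. The same holds for $\Psi$, as $\Psi-\Phi_d$ is concave. That excess is at most $\gamma/2$, so $H_d^2\le4\gamma$.

Lemma 2 now gives $\ell\le\log(C\gamma)$. Then (5) yields $\gamma\le g(N)+CD\sqrt\gamma$, so $\gamma\le CG$. Lemma 2 gives (a) and (b) with $x'$ in place of $N$. They pass to $N$ by Lemma 3(a), since $\|N-x'\|\le C$.

By (3), Lemma 1 and Stirling's formula,

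$$
\log w(N)=\Psi(N)-(D-1)n-\sum_d\log V_d(N)+\frac{D-1}2\sum_k\log(1+N_k)+O(D).
$$

Applying (b) at $N$ and $N^*$ gives $\log(w(N)/w^*)=-g(N)+O\big(D\sqrt{D^2+g(N)}\big)$. This implies (c). ∎

We record a consequence of (b). If $D^2+g(N)\le G$ and $\omega(S)\ge C\sqrt G$, then

$$\sigma_d(S;N)\ge c\,\omega(S)^2/G\quad\text{for every }d.\tag{6}$$

### The axes of the box

Scan the sets $S$ by increasing $\omega(S)$. Keep a set when the form $v\mapsto v(S)$, on zero-sum vectors, is independent of those already kept. This gives $S_1,\dots,S_{K-1}$. Put $\omega_i=\omega(S_i)$ and $\Omega=\prod_i\omega_i$.

Clearing denominators in the dual basis gives independent zero-sum integer vectors $h_1,\dots,h_{K-1}$ of size $O(1)$, with $h_i(S_j)=0$ for $j\ne i$. Each form $v(S)$ is a combination of kept forms with $\omega_j\le\omega(S)$. Therefore

$$h_i(S)\ne0\ \Longrightarrow\ \omega(S)\ge\omega_i.\tag{7}$$

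**Lemma 4 (Short moves).** *There is $c_0>0$ with the following property. Suppose that $D^2+g(N)\le G$, and let $v=\sum_it_ih_i$ with integers $|t_i|\le c_0\omega_i/\sqrt G$. Then $N+v\in\mathcal Z$, and*

$$|\nabla\Psi(N)\cdot v|\le g(N)+D,\qquad g(N+v)\le2g(N)+2D .$$

*Proof.* If $v(S)\ne0$, then (7) gives $\omega(S)\ge\sqrt G/c_0$ and $|v(S)|\le Cc_0\omega(S)/\sqrt G$. For small $c_0$, (6) then gives

$$v(S)^2\le\sigma_d(S;N)/(4K^4)\quad\text{for all }S,d.$$

In particular $v$ vanishes on empty clusters, so the directional derivative is defined.

Fix $d$, and take $q=q_d(N)$ with its maximum tree. Summing over the edges with $v(S_e)\neq0$, define

$$q'_b=q_b+\sum_{e=kl}v(S_e)\frac{q_{bk}q_{bl}}{\sigma_e}(\delta_k-\delta_l).$$

Since $v(S_e)$ is an integer, $|v(S_e)|/\sigma_e\le v(S_e)^2/\sigma_e\le1/(4K^2)$. Hence $q'$ is an allocation, and $x(q')=N+v$. Bounding KL by $\chi^2$,

$$\sum_bm_{db}\,\mathrm{KL}(q'_b\|q_b)\le2K\sum_e\frac{v(S_e)^2}{\sigma_e}\le1 .$$

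By (1), $\Phi_d(N+v)\ge\Phi_d(N)+\nabla\Phi_d(N)\cdot v-1$. The remaining terms of $\Psi$ are convex, and the argument also applies to $-v$. So

$$\Psi(N^*)\ge\Psi(N\pm v)\ge\Psi(N)\pm\nabla\Psi(N)\cdot v-D,$$

which gives both claims. ∎

Take $N=N^*$ and $G=D^2$. The lemma yields at least $(c/D)^{K-1}\Omega$ points with $g\le2D$. By Proposition 2(c),

$$W\ge\Omega\,w^*e^{-CD^2}.\tag{8}$$

## Appendix C. Proof of Theorem 1

Set $G=C_1(D^2+\nu)$, with $C_1$ large. The other constants do not depend on $C_1$. Call $N\in\mathcal Z$ *significant* if $D^2+g(N)\le G$, and extend $w$ by zero outside $\mathcal Z$.

A point $N$ is determined by the integers $N(S_i)$. By Proposition 2(a), at most $(Ct)^{K-1}\Omega$ points satisfy $D^2+g(N)\le t$. By Proposition 2(c), each insignificant point has $w(N)\le w^*e^{-G/3}$, and summing over unit ranges of $t$ gives

$$\sum_{N\text{ insignificant}}w(N)\le\Omega\,w^*e^{-G/3}.\tag{9}$$

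The $h_i$ generate a sublattice of index $O(1)$ in the zero-sum integer lattice. Modulo this sublattice, the integer vectors with sum $n$ fall into $O(1)$ classes. In each class choose a point $N^0$ within $O(1)$ of $x^\circ$, and form the box

$$\Big\{N^0+\sum_it_ih_i:\ t_i\in\mathbb Z,\ |t_i|\le L_i\Big\},\qquad L_i=\lceil CG\omega_i\rceil .$$

These boxes are disjoint. By Proposition 2(a), they contain all significant points.

**Lemma 5 (Low degree along the axes).** *There is an integer $r\le CG^4$ such that, on every line of a box parallel to some $h_i$, the function $w$ is within $w^*e^{-G/3}$ of a polynomial of degree at most $r$.*

*Proof.* Drop the index $i$, and let $C_2$ be a large constant. If $\omega<C_2G^2$, the line has $O(G^3)$ points and we interpolate exactly. If the line has no significant point, we use the zero polynomial.

Otherwise $\omega\ge C_2G^2$ and the line has a significant point $N$. Its points are of the form $N+th$ with $|t|\le2L$. By (6) and (7),

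$$h(S)\ne0\ \Longrightarrow\ \sigma_d(S;N)\ge c\,\omega^2/G.\tag{10}$$

If $h_k\ne0$, then $N_k\ge\sigma_d(\{k\};N)\ge c\omega^2/G$. For $C_2$ large, it follows that $|th_k|\le N_k/2$ on the complex disc $|t|\le4L$. In particular the line lies in $\mathcal Z$.

By (2), $w(N+th)=w(N)\,A(t)\prod_dR_d(t)$, where $R_d(t)=\mathbb P_{q_d(N)}(Y=N+th)/\rho_d(N)$ and

$$
\log A(t)=t\,\nabla\Psi(N)\cdot h+(D-1)\sum_{k:\,h_k\ne0}\Big(\log\frac{\Gamma(N_k+1+th_k)}{\Gamma(N_k+1)}-th_k\log N_k\Big).
$$

We extend each factor analytically to the disc and bound it there.

Lemma 4, applied to $\lfloor c_0\omega/\sqrt G\rfloor h$, gives $|t\nabla\Psi(N)\cdot h|\le CG^{5/2}$. For $|z|\le N_k/2$ we have $(\log\Gamma)'(N_k+1+z)=\log N_k+O((1+|z|)/N_k)$. So each bracket is $O(L^2/N_k)=O(G^3)$, and $|\log A(t)|\le CDG^3$.

Fourier inversion in tree coordinates gives

$$
R_d(t)=\frac{(2\pi)^{1-K}}{\rho_d(N)}\int_{[-\pi,\pi]^{K-1}}\varphi(\eta)\,e^{-i\sum_e\eta_e(N(S_e)+t\,h(S_e))}\,d\eta ,
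$$

and the right side is entire in $t$. By (4), the lower bound of Lemma 1, and (10),

$$
|R_d(t)|\le C\exp\Big(C\sum_{e:\,h(S_e)\ne0}\frac{|t|^2}{\sigma_e}\Big)\le e^{CG^3}.
$$

Thus $t\mapsto w(N+th)$ has an analytic extension bounded by $w^*e^{CG^4}$ on $|t|\le4L$. On $|t|\le2L$, its Taylor polynomial of degree $r$ has error at most $w^*e^{CG^4}2^{-r}$. A suitable $r=O(G^4)$ gives the claim. ∎

By Carathéodory's theorem, summation over $\{-L_i,\dots,L_i\}$ agrees, on polynomials of degree at most $r$, with a rule that has at most $r+1$ nodes in this set and positive rational weights. The weights add up to $2L_i+1$. By Lemma 5, the error of this rule on any line parallel to $h_i$ is at most $2(2L_i+1)w^*e^{-G/3}$.

In each box, replace summation by these rules one axis at a time. Since the weights are positive, the total error, including (9), is at most

$$CG^{K-1}\,\Omega\,w^*e^{-G/3}.$$

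By (8), this is at most $2^{-\nu}W$ when $C_1$ is large. The number of nodes is $O((r+1)^{K-1})=O(G^{4(K-1)})$. ∎

## Appendix D. Proofs of Theorem 2 and the Corollary

Here "poly" means a polynomial in $s+\nu$ of absolute degree, with coefficients that may depend on $K$.

**Input numbers.** The logarithms of the $\pi_k$ and $a_{dbk}$ are bounded in absolute value by some $\lambda=2^{\mathrm{poly}}$, and can be computed to poly bits in poly time. For Gaussian bins, use the power series of the error function at moderate arguments and the asymptotic series of Mills' ratio at large ones. Standardized bin widths are at least $2^{-\mathrm{poly}}$, so cancellation costs only poly bits. Logarithms of factorials come from Stirling's series, or from direct multiplication for small arguments.

**Convex problems.** We use the ellipsoid method [11, §4.3]. Given approximate values of a Lipschitz convex function on a box or simplex, it finds a minimum within $\delta$ in time polynomial in the dimension, the encoding length of the domain and of the Lipschitz bound, and $\log(1/\delta)$.

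If all nonzero $x_k$ are at least $\zeta$, then $|\theta_k(x)-\theta_l(x)|\le2\lambda+\log(n/\zeta)$, because $x_k/x_l\ge e^{\theta_k-\theta_l-2\lambda}$. For $\zeta=2^{-\mathrm{poly}}$, we can therefore compute $\Phi_d(x)$ to poly bits, and find $\theta$ with

$$\Lambda_d(\theta)-\theta\cdot x\le\Phi_d(x)+1.\tag{11}$$

KL dominates squared Hellinger distance. So (1) and (11) put $q^\theta$ within distance $H\le1$ of $q_d(x)$.

Since $\Psi$ is concave and bounded by $2^{\mathrm{poly}}$, restricting it to $x_k\ge\zeta=2^{-\mathrm{poly}}$ lowers its maximum by at most $1/2$. It is $2^{\mathrm{poly}}$-Lipschitz there. We thus find $x^\circ$ in poly time. Then (11) and Lemma 2 provide the $\omega(S)$, and hence the boxes.

**Quadrature rules.** We build these by doubling, in the manner of recombination [16]. Given a rule for $\ell$ consecutive integers, two translates and possibly one more point give a rule for $2\ell$ or $2\ell+1$ integers. Linear elimination reduces it to at most $r+1$ nodes with positive weights. These weights solve a Vandermonde system whose right side consists of power sums, so their length stays polynomial. After $O(\log L_i)$ steps we have the rule for axis $i$.

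**One term.** It remains to compute each $c_d(N)$ with relative error $O(2^{-\nu}/D)$. We use a truncated discrete Fourier transform, following the idea of [9].

Find $\theta$ satisfying (11) at $x=N$, and let $Y$, $\sigma$ and $V$ refer to $q^\theta$. Take a tree that is maximal for approximations of the $\sigma_{kl}$ within 1. Then $1+\sigma(S_e)\le C(1+\sigma_e)$, and its product $\prod_e(1+\sigma_e)^{1/2}$ is comparable to $V$. Equations (1) to (3) give, for $y\in\mathcal Z$,

$$\mathbb P(Y=y)=\rho_d(y)e^{-I(y)},\qquad I(y)=\sum_bm_{db}\,\mathrm{KL}(q_{db}(y)\|q_b^\theta).$$

Since $I(N)\le1$, Lemmas 1 and 2 give

$$
\mathbb P(Y=N)\ge\frac cV,\qquad \mathbb P(Y=y)\le\frac{C(1+I(y))^K}{V}e^{-I(y)},\qquad
|y(S_e)-N(S_e)|\le C(1+I(y))\sqrt{1+\sigma_e}.\tag{12}
$$

Put $T=C_3(D+\nu)$, and choose integers $M_e$ within a factor 2 of $T\sqrt{1+\sigma_e}$. Let $j$ run over residues with $|j_e|\le M_e/2$, and write $\eta^j_e=2\pi j_e/M_e$. Then

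$$
\frac1{\prod_eM_e}\sum_j\varphi(\eta^j)\,e^{-i\sum_e\eta_e^jN(S_e)}=\mathbb P\big(Y(S_e)\equiv N(S_e)\bmod M_e\text{ for all }e\big).
$$

Consider a point $y$ with $y(S_e)=N(S_e)+u_eM_e$ and $u\ne0$. By (12), its probability is at most $Ce^{-cT\|u\|_\infty}/V$. So the right side equals $\mathbb P(Y=N)(1+O(e^{-cT}))$.

By (4), $|\varphi(\eta^j)|\le Ce^{-2\|j\|^2/T^2}$. Also $\prod_eM_e\ge cT^{K-1}V$. Dropping the terms with $\|j\|_\infty>T^2$ therefore changes the left side by $O(e^{-T^2}/V)$.

At most $(2T^2+1)^{K-1}$ terms remain. Each is a product, over the bins, of powers of numbers of modulus at most 1. Since $V\le(n+1)^K$, poly bits suffice to evaluate it. For $C_3$ large, (2) then gives $\log c_d(N)$ to the required precision.

**Assembly.** Run these steps with $\nu+O(1)$ in place of $\nu$. Subtract the largest computed $\log w(N^j)$, exponentiate, and add with the positive weights $\alpha_j$. There are $O((D^2+\nu)^{4(K-1)})$ nodes, each costing $(D^2+\nu)^{2(K-1)}$ times poly. This proves Theorem 2. ∎

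**Proof of the Corollary.** Multiplying each $a_{dbk}$ by $e^{t_{dbk}}$ multiplies $W$ by $\mathbb E[e^{t\cdot z}\mid m]$. The required means and covariances are thus the first and second derivatives of $\log W$ at $t=0$. As $0\le z_{dbk}\le n$, all partial derivatives of orders two and three are $O(n^3)$. Finite differences with step $c\,2^{-\nu}n^{-3}$ give the result from values of $\log W$ with $O(\nu+\log n)$ correct bits. ∎

## Appendix E. Proof of Theorem 3

**Part 1.** Three-dimensional matching is NP-complete [10]. Given $K$ triples in $\{1,\dots,n\}^3$, it asks whether $n$ of them use every value exactly once in each coordinate.

Take the triples as means, with proportions $1/K$ and covariance $\varepsilon^2I$, where $\varepsilon^2=K^{-n}/(240n)$. Cut each axis into $n$ bins at the half-integers, and set all counts to 1.

By Chebyshev's inequality, with probability at least $1-12n\varepsilon^2$ all $3n$ Gaussian errors are smaller than $1/2$. Hence $p_m\ge K^{-n}/2$ if a matching exists, and $p_m\le K^{-n}/20$ otherwise. The ratio exceeds $e^2$.

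**Part 2.** Numerical three-dimensional matching is NP-complete [10]. After a shift, it asks whether three lists of $n$ integers can be matched into triples with zero sum. Let $M$ be one more than the largest absolute entry. Take

$$X=M(U_1,U_2,-U_1-U_2)+\varepsilon(E_1,E_2,E_3),\qquad\varepsilon^2=\frac{(200M)^{-2n}}{70n},$$

with independent standard Gaussians $U_i,E_i$. Its covariance is rational and positive definite. On axis $d$, put a bin of half-width $1/10$ around each value of list $d$, with the multiplicity of that value as its count. All other bins have count zero.

The cell of a zero-sum triple has probability at least $(200M)^{-2}$. Indeed, it suffices that $MU_1$ and $MU_2$ be within $1/40$ of their targets and that all $|\varepsilon E_d|<1/20$. So $p_m\ge(200M)^{-2n}$ if a matching exists.

If none exists, the counts force some observation to satisfy $|X_1+X_2+X_3|\ge7/10$. This sum has variance $3\varepsilon^2$, so $p_m\le7n\varepsilon^2=(200M)^{-2n}/10$.

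**Part 3.** We use a theorem of Marx [17]. Under the exponential time hypothesis, constraint satisfaction with $k$ binary constraints over a domain of size $q$ cannot be decided in time $f(k)q^{o(k/\log k)}$. Below, poly means polynomial in $k$ and $q$.

*Encoding as a coefficient.* Replace each variable by a path of copies joined by equality constraints. The constraint graph then has at most $2k$ vertices and maximum degree 3. Color its edges properly with colors $\chi(e)\in\{0,\dots,4\}$.

Number the pairs of values from $0$ to $Q-1$, where $Q=q^2$. Let $R_e$ be the set of pairs allowed on edge $e$. With one indeterminate per vertex and an extra one $y_0$, define

$$
f_e=\sum_{j\in R_e}y_u^{\,jQ^{\chi(e)}}y_v^{\,(Q-1-j)Q^{\chi(e)}}\quad(e=uv),\qquad
f_v=\sum_{t\in A_v}y_v^{\,Q^5-t}y_0^{\,t}.
$$

Here $A_v$ is the set of total exponents of $y_v$ arising from choices on the incident edges that agree on the value of $v$. The base-$Q$ digits of a total exponent determine those choices.

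Let $n=\mathrm{poly}$ be the degree of the product of all these forms. Put $N_v=Q^5$ and $N_0=n-\sum_vN_v$. The coefficient of $y^N$ in the product is a nonnegative integer, and it is positive exactly when the instance is satisfiable.

*Passing to positive linear forms.* Each factor $f(y,y')$ is a binary form of some degree $r$ with coefficients 0 or 1. Put $g=\prod_{j=1}^r(y+jy')$. At the points $y=-\frac12,\dots,-r-\frac12$, the values $g(y,1)$ alternate in sign and have modulus at least $1/4$.

For $0\le t\le(r+1)^{-r-1}/8$, the signs of $g+tf$ are the same. So $g+tf$ is a product of $r$ linear forms in $y,y'$ with positive coefficients, which bisection computes to poly bits.

The coefficient $[y^N]\prod(g+tf)$ is a polynomial in $t$, of degree at most the number of factors. The coefficient of that top power is the integer we want. Interpolation recovers it from poly many values at small $t$, each known within $2^{-\mathrm{poly}}$.

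*Passing to a likelihood.* Use $K\le2k+1$ equally likely classes, one per indeterminate. For variable 1, take one bin with count 1 per linear form, and let the $a_{1bk}$ be its coefficients. For variable 2, take $K$ bins with counts $N$, and $a_{2bk}=\mathbf 1\{b=k\}$. Then $W=K^{-n}N!\,c_1(N)$, and $c_1(N)$ is the required coefficient.

As a polynomial in the $a_{dbk}$, $W$ has degree $2n$ and coefficient sum $2^{\mathrm{poly}}$. We may therefore replace all entries, including zeros, by positive rationals of poly length, with negligible error. A common rescaling and one extra empty bin per variable turn them into probabilities.

Finally $W\le2^{\mathrm{poly}}$, so $\nu=\mathrm{poly}$ bits of $\log p_m$ give the required absolute precision. An algorithm as in part 3 would then contradict Marx's theorem. ∎
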